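# Relaxed fibers: how negative must the cells become?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to sample contingency tables without a Markov basis is to use basic moves and let the cells in a set $S$ drop temporarily to $-q$. In this paper we determine how large $q$ may have to be for the no-three-way interaction model on $n\times n\times K$ tables, with $K\ge2$ fixed and $S$ chosen in the worst way. Among the sets $S$ for which some $q$ connects every fiber, the largest value needed is $2^{\Theta(n^{3/2})}$. Among pairs of tables that are connected for some $q$ and have sample size at most a fixed $s\ge 8$, it is $2^{2^{\Theta(n^{3/2})}}$. The exponent $3/2$ comes from graphs without 4-cycles.

## 1 Introduction

Exact conditional tests for log-linear models require samples from a fiber, the set of nonnegative integer tables with given sufficient statistics. Diaconis and Sturmfels (1998) showed that a finite set of moves, a Markov basis, connects all fibers of a model. For the no-three-way interaction model, however, these moves can be arbitrarily complicated (De Loera and Onn, 2006).

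A popular remedy keeps only the basic $2\times2\times2$ moves and lets the chain pass through tables with negative entries. Bunea and Besag (2000) proved that entries equal to $-1$ suffice for tables with two layers. Chen et al. (2005) used the same idea in logistic regression, and Lee (2018) and Yoshida and Barnhill (2023) treated $3\times3\times K$ and $3\times4\times K$ tables.

Almendra-Hernández, De Loera and Petrović (2024), cited below as [ADP], formalized the method through *$(-q,S)$-Markov bases*: cells in $S$ may fall to $-q$, and all others stay nonnegative. They found two obstructions to connectivity. Their Theorem 4.3 gives specially built matrices and lattice bases for which the necessary $q$ grows linearly with the size of the matrix and of the moves. Their Proposition 4.5 gives sets $S$ for which basic moves on three-layer tables fail for every $q$. This leaves open whether basic moves can succeed on a set $S$, but only for a large $q$.

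We prove the following for large $n$.

1. For every $K\ge2$ there is a set $S$ such that the basic moves on $n\times n\times K$ tables form a $(-q,S)$-Markov basis for some $q$, but only for $q\ge 2^{\Omega(n^{3/2})}$. For fixed $K$ this is optimal up to the implied constant; see Theorem 3.1.
2. For every $K\geq 2$ there are a set $S$ and a fiber of two tables, with eight observations each, that becomes connected for some $q$, but only for $q\ge2^{2^{\Omega(n^{3/2})}}$. For fixed $K$ and bounded sample size this is optimal in the same sense; see Theorem 3.2.

The closest earlier bounds we know, besides those of [ADP], concern the relaxation of all cells. In that case some $q$ works for any set of moves spanning the integer kernel (Sturmfels, 1996, Chapter 12). Holmes (2019) bounds the number of steps outside the fiber by $r(2r\beta)^{r-1}$, for $r$ moves with entries of absolute value at most $\beta$, and gives examples with linear growth. Doubly exponential behavior for general binomial ideals is due to Mayr and Meyer (1982), and we use their construction. That exchanges along 4-cycles can encode computation is known from the PSPACE-completeness theorem of Bonamy et al. (2019) on perfect matchings.

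Section 2 fixes notation and Section 3 states the two theorems. Section 4 presents the two propositions behind the exponent $3/2$, and Section 5 lists open problems. The proofs are collected in Appendix A.

## 2 Three-way tables, relaxed fibers, and depth

Let $n,K\ge2$. A *table* is an integer array indexed by the $N=Kn^2$ cells $(i,j,k)\in[n]\times[n]\times[K]$. We call $i$ a row, $j$ a column and $k$ a layer. The design matrix $A$ sends a table to its three two-way margins. A *fiber* consists of all nonnegative tables with given margins, and their common sum of entries is the *sample size*. The *basic moves* are the tables
$$(e_i-e_{i'})\otimes(e_j-e_{j'})\otimes(e_k-e_{k'}),\qquad i\ne i',\quad j\ne j',\quad k\ne k'.$$

**Definition 2.1.** Let $S$ be a set of cells. An *$S$-walk* is a finite sequence of tables, all nonnegative outside $S$, in which consecutive tables differ by a basic move. Its *depth* is the least integer $q\ge1$ such that all its entries are at least $-q$.

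For $u,v$ in one fiber, $q(S;u,v)$ is the least depth of an $S$-walk from $u$ to $v$, or $\infty$ if there is none. We write $q(S)$ for the supremum over all such pairs in all fibers.

Three observations will be used throughout.

1. The basic moves are a $(-q,S)$-Markov basis in the sense of [ADP, Definition 4.1] exactly when $q\ge q(S)$.
2. Adding $q\mathbf 1_S$, where $\mathbf 1_S$ is the indicator table of $S$, identifies $S$-walks of depth at most $q$ with walks through nonnegative tables.
3. Every element of $\ker_{\mathbb Z}A$ is a conformal sum, that is, a sum without cancellation, of elements of the finite Graver basis $Gr(A)$. Hence $q(S)=\max_{z\in Gr(A)}q(S;z^+,z^-)$. In particular, $q(S)$ is finite once every $q(S;u,v)$ is.

We view rows and columns as the vertices of a complete bipartite graph, and say that $(i,j,k)$ lies *over* the edge $ij$. We identify $(i,j,1)$ with the arc $i\to j$ and $(i,j,2)$ with the arc $j\to i$. A nonnegative table supported in layers 1 and 2 is then a directed multigraph. Its margins record the underlying multigraph and all in-degrees and out-degrees. A basic move in these layers reverses a directed 4-cycle.

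**Example 2.2.** Let $u$ be the directed hexagon $h_1\to h_2\to\dots\to h_6\to h_1$. Its fiber consists of $u$ and the reversed hexagon $v$, and no basic move applies to either. Let $S$ consist of the chord $h_1\to h_4$. We can reverse $h_1\to h_4\to h_5\to h_6\to h_1$ and then $h_1\to h_2\to h_3\to h_4\to h_1$. Thus $q(S;u,v)=1$.

## 3 How deep must a relaxation be?

### 3.1 Connecting every fiber

**Theorem 3.1.** *There are absolute constants $\gamma,C,n_0>0$ such that the following hold for all $K\ge2$ and $n\ge n_0$.*

*(a) Some set $S$ satisfies $2^{\gamma n^{3/2}}\le q(S)<\infty$.*

*(b) Every set $S$ with $q(S)<\infty$ satisfies $q(S)\le2^{CK^2n^{3/2}}$.*

Part (a) replaces the linear growth in [ADP, Theorem 4.3] by exponential growth. It does so in a standard model, with moves that have only eight nonzero entries.

The size of Markov bases does not explain this depth. For $K=2$ the Graver elements are cycle reversals, with entries $0,\pm1$. For any fixed $K$ their entries are at most $2^{O(n)}$, by inequality (2) in the appendix. The necessary depth therefore exceeds every polynomial in the norms of the Graver elements.

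### 3.2 Is it easier to connect only the observed fiber?

An exact test uses just one fiber, so one might accept any $S$ that connects it. This admits more sets $S$, and some of them are far worse.

**Theorem 3.2.** *There are absolute constants $\gamma,C,n_0>0$ such that the following hold for all $K\ge2$ and $n\ge n_0$.*

*(a) There are a set $S$ and a fiber consisting of exactly two $0/1$ tables $u,v$, of sample size eight, such that*
$$2^{2^{\gamma n^{3/2}}}\le q(S;u,v)<\infty.$$

*(b) For every $S$, if $u,v$ lie in a fiber of sample size $s\ge1$ and $q(S;u,v)<\infty$, then*
$$q(S;u,v)\le(s+1)^{2^{CK^2n^{3/2}}}.$$

A basic move changes each entry by at most one. In (a), a sampler on the relaxed fiber can therefore reach $v$ from $u$ when $q$ is large, but only after doubly exponentially many steps.

**Remark 3.3.** Let $J$ be the ideal generated by the binomials of the basic moves, $I_A$ the toric ideal, and $x_S$ the product of the variables in $S$. Then $q(S)$ is the least $q\ge1$ with $x_S^qI_A\subseteq J$. By Theorem 3.2(a), the chain of ideals $J:x_S^q$ can take doubly exponentially long to stabilize. By Theorem 3.1(b), it takes only singly exponentially long whenever its limit is $I_A$.

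## 4 Where does the exponent 3/2 come from?

### 4.1 Cells that can be made positive

Fix $S$. Over each edge that carries a cell of $S$, choose one such cell as its *base*. The cells over these edges that are not in $S$ are *counters*. The cells over all other edges are *inert*.

The *color* of a counter is the ordered pair consisting of the layer of its base and its own layer. A *quad* is a set of four counters of one color lying over the edges of a 4-cycle. A quad together with its four bases is the support of a basic move, which we can sign to be $+1$ at any chosen counter of the quad.

Let $\zeta$ be the largest size of a set of counters containing no quad. A bipartite graph with $n$ vertices on each side and no 4-cycle has at most $2n^{3/2}$ edges (Kővári, Sós and Turán, 1954). Therefore
$$\zeta\le2K^2n^{3/2}.\tag{1}$$

Put $U_0=S$. Obtain $U_{t+1}$ from $U_t$ by adding the support of every basic move $m$ whose negative part $m^-$ is supported in $U_t$. The *closure* of $S$ is $U=\bigcup_tU_t$.

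**Proposition 4.1.** *(a) A $U$-walk that starts at a table supported in $U$ uses only moves supported in $U$.*

*(b) We have $q(S)\le N4^{2\zeta+1}q(U)$.*

The sets $U_t$ form a bootstrap percolation process. Bounding the running time of such a process by a Turán number is an idea from the work of Fabian, Morris and Szabó on graph bootstrap percolation.

### 4.2 What can basic moves simulate?

A *reaction system* has a finite set of *species* and finitely many *reactions* $\alpha\rightleftharpoons\alpha'$, where $\alpha,\alpha'$ are nonnegative integer combinations of species. Two such combinations are *equivalent* if they are linked by replacements of $\nu+\alpha$ with $\nu+\alpha'$, or conversely, where $\nu\ge0$.

**Definition 4.2.** A *scheme* consists of finite sets $P,P_*$, a finite list of *step reactions* on two copies of $P$, and a finite list of *initial reactions* on $P\cup P_*$. For each $L$ it defines a system $R_L$. The species are those of $P_*$ and one copy of $P$ for each *level* $0,\dots,L$. The initial reactions act at level 0, and the step reactions act between levels $t-1$ and $t$ for each $t\in[L]$.

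A scheme is *ternary* if each reaction has at most three terms in total, counted with multiplicity.

**Example 4.3.** The *doubling scheme* has the reactions $0\rightleftharpoons X_0+Y$ and $2X_{t-1}\rightleftharpoons X_t$. Every species occurs in some combination equivalent to $0$. In all such combinations $\mu$ we have $\mu(Y)=\sum_t2^t\mu(X_t)$.

A *board* is a simple bipartite graph $G$ on some rows and columns, in which certain edges, the *gates*, are oriented. The other edges are *free*. Let $S(G)$ consist of both arcs of each free edge and the forward arc of each gate. A *token* on the gate $y\to y'$ is a copy of the backward arc $y'\to y$. If the gates are labeled by species, let $\mu(x)$ be the sum of the labels of the tokens in a table $x$.

**Definition 4.4.** A labeled board *realizes* a reaction system if the following hold.

- **(R1)** For each directed 4-cycle $Z$ on the edges of $G$, with reversal $\bar Z$, either $\mu(Z)=\mu(\bar Z)$ or $\mu(Z)\rightleftharpoons\mu(\bar Z)$ is a reaction.
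- **(R2)** Every reaction arises in this way.
- **(R3)** Any two gates with the same label are linked by a chain of 4-cycles, each having exactly two gates and moving a token from one to the other.

By (R1), reversing 4-cycles of $G$ along a nonnegative walk preserves the equivalence class of $\mu$. Conversely, suppose that $x\ge0$ and that $\mu(x)$ is equivalent to a combination containing the label of a given gate. By (R2) and (R3), some $S(G)$-walk from $x$, using only 4-cycles of $G$, puts a token on that gate.

**Proposition 4.5.** *For each ternary scheme there is $\gamma>0$ such that, for all large $n$, some board with at most $n/2$ vertices realizes $R_L$ for some $L\ge\gamma n^{3/2}$. The species of level $L$ label pairwise vertex-disjoint gates, called terminal gates, each oriented from a row to a column. For the doubling scheme, the board is connected and the row of its terminal gate lies on a free edge.*

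Giving each level its own vertices would allow only $L=O(n)$. The proof instead reuses vertices about $\sqrt n$ times, without creating an unintended 4-cycle through a gate. It relies on an algebraic graph in the spirit of Lazebnik and Verstraëte (2003) and Timmons and Verstraëte (2015).

## 5 Discussion

For the no-three-way model, knowing that some relaxation of the cells in $S$ gives an irreducible chain does not supply a usable value of $q$. Our sets $S$ are adversarial, and we have not optimized the constants. The lower bounds do not concern the relaxation of all cells, which is the subject of [ADP, Problems 5.1 and 5.2].

Our upper and lower bounds match only when the number of layers is fixed.

**Problem 5.1.** What is the order of the largest finite value of $\log q(S)$ for $n\times n\times n$ tables?

The closure of $S$ can be computed in polynomial time, and Proposition 4.1 reduces the next question to sets that equal their closure.

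**Problem 5.2.** What is the complexity of deciding whether $q(S)$ is finite?

## Appendix A Proofs

Distances are measured in the maximum norm. We use the Steinitz lemma in the following form, as Eisenbrand and Weismantel (2020) do in integer programming.

> Vectors $a_1,\dots,a_k\in\mathbb R^N$ of norm at most $M$ and with sum $w$ can be ordered so that every partial sum is within $2NM$ of the segment $[0,w]$.

This is the theorem of Grinberg and Sevast'yanov (1980) applied to the vectors $a_i-w/k$.

### A.1 Proof of Proposition 4.1

(a) If $x$ vanishes outside $U$ and $x+m$ is nonnegative there, then $m^-$ is supported in $U$. So $m$ and $x+m$ are supported in $U$, and we continue by induction.

(b) The positive and negative parts of a basic move lie over the same edges. Hence every cell of $U\setminus S$ is a counter.

Let $t^*$ be the first time with $U_{t^*}=U$. For each even $t$ with $2\le t\le t^*$, pick one cell of $U_t\setminus U_{t-1}$. Suppose four picked cells form a quad, and let $c\in U_t\setminus U_{t-1}$ be the latest. The other three, and the four bases, lie in $U_{t-2}$. The move of this quad that is $+1$ at $c$ then puts $c$ in $U_{t-1}$, a contradiction. Thus $t^*\le2\zeta+1$.

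Write $x\sim x'$ if a nonnegative walk joins $x$ and $x'$. This relation is compatible with addition of nonnegative tables. For each $c\in U_t$, the table $4^t\mathbf 1_S$ is related to a table that is positive at $c$. For the inductive step, split $4^{t+1}\mathbf 1_S$ into four equal parts, use each to supply one cell of $m^-$, and apply $m$.

Put $Q=N4^{2\zeta+1}$. Summing over $c\in U$ gives $Q\mathbf 1_S\sim\mathbf 1_U+r$ for some $r\ge0$. If $q=q(U)$ is finite and $u,v$ lie in one fiber, then
$$u+qQ\mathbf 1_S\sim u+q\mathbf 1_U+qr\sim v+q\mathbf 1_U+qr\sim v+qQ\mathbf 1_S.\qquad\square$$

### A.2 Proof of Proposition 4.5

**Step 1) Ladders and reaction squares.** Let $h\in\{7,8\}$, and let $y_0\to y_0'$ and $y_h\to y_h'$ be gates with the same label. A *ladder* between them adds:

- new vertices $y_i,y_i'$ for $0<i<h$;
- gates $y_i\to y_i'$ with that label, for $0<i<h$;
- free edges $y_{i-1}y_i$ and $y'_{i-1}y'_i$ for $1\le i\le h$.

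We choose $h$ to respect the bipartition. A path through new vertices with old endpoints has length at least 5, unless it consists of three sides of an end square. So the only new 4-cycles are the $h$ squares of the ladder. Reversing $y'_{i-1}\to y_{i-1}\to y_i\to y_i'\to y'_{i-1}$ moves a token from one gate to the next.

A *reaction square* for $\alpha\rightleftharpoons\alpha'$ is a directed 4-cycle on new vertices, with one gate for each term of the reaction, labeled by that term. Orient the gates so that the tokens of $\alpha$ point along the cycle and those of $\alpha'$ point against it. The remaining edges, of which there is at least one, are free.

**Step 2) A periodic board.** For each $t\in\mathbb Z$, take disjoint *species gates*, one for each species of level $t$, oriented from a row to a column. For each step reaction between levels $t-1$ and $t$, take a reaction square and join each of its gates to the corresponding species gate by a ladder. The vertices added for this reaction have level $t$.

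Making the same choices for all $t$ gives a board $\Gamma$ with vertex set $W\times\mathbb Z$, where $W$ is finite. It is invariant under shifts of the level, and edges change the level by at most one. Its only 4-cycles are reaction squares and ladder squares.

We assign *types* $\theta:W\to\{1,2,3\}$ so that:

- **(T1)** the two ends of a gate have different types;
- **(T2)** no vertex has two neighbors that share a type different from its own.

Give the ends of each species gate the types $1,2$. Give the vertices of each reaction square the types $1,2,3,3$ in cyclic order, with a free edge between the two vertices of type 3.

Any ordered pair of distinct types can be turned into any other by at most three changes of one entry, keeping the entries distinct. Along a ladder, make these changes to the types of $(y_i,y_i')$ in the second, fourth and sixth squares. The end vertices of the ladder gain only neighbors of their own type. An interior vertex has at most one free edge to a vertex of another type, and that type is not the type of its gate partner. This proves (T1) and (T2).

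**Step 3) An auxiliary graph.** Let $m\ge1$ be an integer and $p$ a prime with $8m<p<16m$. The graph $\mathcal T$ has vertices $(1,a,h)$, $(2,b,h)$ and $(3,c,h)$. Here $h\in\mathbb Z_p$, and the *indices* are integers $a,c\in(m,2m]$ and $b\in(2m,4m]$. Its edges join
$$(1,a,h)\text{ to }(2,b,h+ab),\qquad(2,b,h)\text{ to }(3,c,h+bc),\qquad(1,a,h)\text{ to }(3,c,h+(a+c)^2).$$
In a triangle we have $(a+c)(b-a-c)\equiv0\pmod p$, and hence $b=a+c$.

We claim that $\mathcal T$ has no 4-cycle. Such a cycle would have two opposite vertices of one type, say $(\theta,\lambda,h)$ and $(\theta,\lambda',h')$. Here $\lambda\ne\lambda'$, since a vertex has at most one neighbor of each type and index. A common neighbor forces the following value of $(h'-h)/(\lambda-\lambda')$ in $\mathbb Z_p$.

| | neighbor of type 1, index $a$ | type 2, index $b$ | type 3, index $c$ |
|---|---|---|---|
| $\theta=1$ | | $b$ | $\lambda+\lambda'+2c$ |
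| $\theta=2$ | $-a$ | | $c$ |
| $\theta=3$ | $-(\lambda+\lambda'+2a)$ | $-b$ | |

Within each row, different choices of type and index give different residues, because of the ranges of the indices and $p>8m$. So there is at most one common neighbor, which proves the claim.

**Step 4) Superimposing copies.** Let $\Gamma_p$ be the subgraph of $\Gamma$ induced by levels $1,\dots,p$ and the species gates of level 0. A *block* is a pair of integers $a,c\in(m,2m]$. It has indices and shifts
$$(\lambda_1,\lambda_2,\lambda_3)=(a,\ a+c,\ c),\qquad(\sigma_1,\sigma_2,\sigma_3)\equiv(0,\ a(a+c),\ (a+c)^2)\pmod p,$$
with $0\le\sigma_i<p$. Any two of the three indices determine the block. For each block, take the copy of $\Gamma_p$ given by the injection
$$(\omega,t)\mapsto(\omega,\ \lambda_{\theta(\omega)},\ t+5\sigma_{\theta(\omega)}).$$
Let $G'$ be the union of these $m^2$ copies. It has at most $12|W|mp=O(m^2)$ vertices. It is bipartite, since $\omega$ determines whether a vertex is a row or a column.

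The *strip* of a vertex is the pair consisting of its type and its index. An edge is a *cross edge* if its ends have different types. The strips of its ends determine its block, so it belongs to only one copy. All other edges stay in one strip and are free, by (T1). Thus $G'$ is a well-defined board. By (T2), we also have:

$(*)$ No vertex has two cross edges into the same strip.

We show that every 4-cycle of $G'$ containing a cross edge lies in one copy of $\Gamma_p$. Along an edge, the last coordinate changes by an element of $\{-1,0,1\}$ plus five times a difference of shifts. Around the cycle, the first contributions sum to at most 4 in absolute value. So the differences of shifts sum to zero. The cross edges therefore trace a closed walk in $\mathcal T$ with the same types and indices, of length 2, 3 or 4.

- *Length 4.* Two opposite vertices of the closed walk coincide, by Step 3. This contradicts $(*)$.
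- *Length 3.* The indices satisfy $b=a+c$. So the three cross edges belong to one block, and they cover all four vertices of the cycle.
- *Length 2.* Both cross edges join the same two strips, so they belong to one block. By $(*)$ they are disjoint, and again they cover all four vertices.

Each remaining edge of the cycle joins two vertices of this block's copy within one strip. It comes from some edge of $\Gamma$, and the preimages of its ends in our block are a level shift of that edge. Since $\Gamma$ is shift-invariant and $\Gamma_p$ is induced, the edge also belongs to our copy.

**Step 5) Joining the copies.** Order the blocks, and label level $t$ of the $i$-th copy with the species of level $(i-1)p+t$. Join the level-$p$ species gates of each copy by ladders to the corresponding level-0 gates of the next. Add gates for $P_*$, and attach the initial reactions to these and to the first copy, using reaction squares and ladders. This adds $O(m^2)$ vertices.

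By Steps 1 and 4, every 4-cycle containing a gate is a ladder square or a reaction square. So the board realizes $R_L$ with $L=m^2p>8m^3$. The terminal gates are the level-$p$ species gates of the last copy. For the doubling scheme, each copy is connected, consecutive copies are joined, and a ladder ends at the terminal gate. Taking $m=\lfloor\varepsilon\sqrt n\rfloor$, with $\varepsilon>0$ small in terms of the scheme, completes the proof. $\square$

### A.3 Proof of Theorem 3.1(a)

**Step 1) The set $S$.** Let $G_0$ be the board of Proposition 4.5 for the doubling scheme. Let $y\to y'$ be its terminal gate, labeled $X_L$. Attach pendant free edges to the vertices of $G_0$ other than $y$, at least one to each, so that the resulting board $G$ has $n-2$ rows and $n-2$ columns.

Add columns $w_1,w_3$, rows $w_2,w_4$, and the arcs
$$y\to w_1\to w_2\to w_3\to w_4,\qquad w_2\to y',\qquad w_3\to i,\qquad w_4\to j,$$
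for every row $i\ne y$ of $G$ and every column $j$ of $G$. Let $H$ be the resulting undirected graph. *Mark* the pendant edges of $G$ and the edges $yw_1$, $w_2w_3$ and $w_3w_4$. Let $S$ consist of $S(G)$, the new arcs, and all cells in layers $3,\dots,K$ over marked edges.

Call the vertices other than $y$ and $w_1$ *ordinary*. Then $w_3$ is adjacent to every ordinary row, and $w_4$ to every ordinary column. The edges at $w_3$ and $w_4$, together with $yy'$ and $w_1w_2$, form a spanning tree of $H$. To each other edge we assign a 4-cycle:

- (i) to an edge $ij$ with ordinary ends, the cycle $i\,j\,w_4\,w_3$;
- (ii) to the edge $yw_1$, the cycle $y\,w_1\,w_2\,y'$;
- (iii) to an edge $yj$ of $G$ with $j\ne y'$, the cycle $y\,j\,w_4\,y'$.

In each cycle, the other three edges are tree edges or edges of an earlier kind.

**Step 2) The closure $U$ of $S$ contains every cell over $H$.** Call an edge *open* if both its arcs lie in $U$. By Example 4.3, every gate of $G_0$ receives a token along some $S$-walk from the zero table. So all edges of $G$ are open, by Proposition 4.1(a).

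The directed cycles $y\to w_1\to w_2\to y'\to y$ and $w_2\to w_3\to w_4\to y'\to w_2$, taken in this order, show that their edges are open. Every edge of $H$ has an arc in $S$, so it is open if it lies on a 4-cycle with three open edges. As $G$ is connected, openness spreads from $w_4y'$ to all edges $w_4j$. The cycles $w_3\,i\,j\,w_4$ then show that all edges $w_3i$ are open. Thus all of $H$ is open.

Now let $k\ge3$. If $U$ contains layer $k$ over two opposite edges of a 4-cycle of $H$, a move in layers 1 and $k$ shows that it contains layer $k$ over the other two. Apply this to $w_3w_4$ and each pendant edge. Since $w_2w_3$ is also marked, we obtain layer $k$ over all edges at $w_3$ and $w_4$. The cycles (i), (ii) and (iii), in this order, give layer $k$ over all remaining edges.

**Step 3) The depth is finite.** Any row $i$ and column $j$ that are not adjacent in $H$ are joined by a path of length three. It is $i\,w_3\,w_4\,j$ if both are ordinary, $y\,y'\,w_4\,j$ if $i=y$, and $i\,w_3\,w_2\,w_1$ if $j=w_1$.

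Let $u,v$ lie in one fiber. Over such a pair $ij$, the difference $v-u$ is a conformal sum of vectors $e_k-e_{k'}$. Realize each by a basic move on the 4-cycle formed by $ij$ and its path. This gives a $U$-walk from $u$ to a table $u'$ such that $z=v-u'$ is supported over $H$.

Each layer $z_k$ has zero row and column sums. Subtract integer multiples of the alternating $\pm1$ patterns of the cycles (iii), (ii) and (i) to clear the non-tree edges. What remains has zero margins and is supported on a tree, so it vanishes. Therefore
$$z=\sum_{k\ge2}z_k\otimes(e_k-e_1)$$
is a sum of basic moves supported in $U$. Thus $q(U)<\infty$, and $q(S)<\infty$ by Proposition 4.1(b).

**Step 4) The depth is large.** Let $yj_0$ be a free edge of $G_0$. Let $u$ be the directed hexagon
$$y\to w_1\to w_2\to w_3\to w_4\to j_0\to y,$$
and let $v$ be its reversal. All arcs of $u$ lie in $S$, and $\mu(u+q\mathbf 1_S)=0$.

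Take a nonnegative walk from $u+q\mathbf 1_S$ to $v+q\mathbf 1_S$. Some move in it is not the reversal of a 4-cycle of $G_0$. Let $x$ be the table just before the first such move. Every positive cell of $x$ lies in $S$ or is an arc on an edge of $G_0$.

Suppose this move involves a layer $k\ge3$. Then it uses two opposite marked edges of a 4-cycle of $H$, and $x$ is positive in a common layer over the other two edges. No two pendant edges are opposite in a 4-cycle. The edge $yw_1$ is opposite only to $w_2y'$, which is unmarked. So the marked edges are a pendant edge $ij$ and one of $w_2w_3$, $w_3w_4$. The other two edges are then $w_3i$, positive only in layer 2, and $w_2j$ or $w_4j$, positive only in layer 1. This is a contradiction.

Hence the move reverses a directed 4-cycle through some $w_t$. The only arc entering $w_t$ comes from $w_{t-1}$, where $w_0=y$, and the only arc leaving $w_1$ goes to $w_2$. So the cycle contains $y\to w_1\to w_2$. Since $w_3$ is not adjacent to $y$, it closes with $w_2\to y'\to y$.

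Thus $x$ has a token on the terminal gate. By Example 4.3 it has at least $2^L$ tokens labeled $Y$. Its entries in layers 1 and 2 sum to at most $6+2n^2q$. Therefore $q\ge(2^L-6)/(2n^2)$, where $L=\Omega(n^{3/2})$. $\square$

### A.4 Proof of Theorem 3.1(b)

Let $g$ be the largest absolute value of an entry of a Graver element. We first show that
$$g\le N4^{nK}.\tag{2}$$
Consider a nonsingular square submatrix of $A$. Its rows for the margins $u_{ij+}$ have disjoint supports. In each such row, choose a column containing a 1 and subtract it from the other columns containing a 1. Expanding along these rows leaves a matrix of order at most $2nK$, whose columns have at most four nonzero entries, all $\pm1$.

By Hadamard's inequality, the minors of $A$, and hence the entries of its circuits, are at most $4^{nK}$ in absolute value. A Graver element is a conformal combination of at most $N$ circuits with coefficients in $[0,1]$ (Sturmfels, 1996, Chapter 4). This proves (2).

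Assume $q(S)<\infty$. Let $U$ be the closure of $S$, and let $\mathcal L$ be the lattice generated by the basic moves supported in $U$. Suppose $h\in Gr(A)$ is nonnegative outside $U$. Then $h^-$ is supported in $U$, and an $S$-walk joins it to $h^+$. By Proposition 4.1(a), $h\in\mathcal L$.

Fix $z\in Gr(A)$ and an $S$-walk $x_0,\dots,x_\ell$ from $z^+$ to $z^-$. For $0<t<\ell$, write $x_t-z^+$ as a conformal sum of Graver elements. Since $x_t\ge0$ outside $U$, at most $\|z^+\|_1\le Ng$ summands have a negative entry outside $U$. Let $y_t$ be $z^+$ plus these summands, and put $y_0=z^+$ and $y_\ell=z^-$. The omitted summands lie in $\mathcal L$, so
$$x_t-y_t\in\mathcal L,\qquad\|y_t\|_\infty\le g+Ng^2.$$

In particular, $y_t$ agrees with $x_t$ outside $U$. Apply the move $x_{t+1}-x_t$ to $y_t$. The result differs from $y_{t+1}$ by a sum of basic moves supported in $U$, which we apply in the order given by the Steinitz lemma. Doing this for all $t$ gives a $U$-walk from $z^+$ to $z^-$ of depth at most
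$$g+Ng^2+1+2N\le5Ng^2.$$
So $q(U)\le5Ng^2$. Proposition 4.1(b), with (1) and (2), yields
$$q(S)\le5N^4\,16^{nK}\,4^{2\zeta+1}=2^{O(K^2n^{3/2})}.\qquad\square$$

### A.5 Proof of Theorem 3.2(a)

We use the following result of Mayr and Meyer (1982, Lemmas 6 and 8), written in our terminology.

> There is a scheme with species $\mathsf s,\mathsf f,\mathsf c,\mathsf b\in P$ such that, in each $R_L$, exactly one combination equivalent to $\mathsf s_L+\mathsf c_L$ contains $\mathsf f_L$, namely $\mathsf f_L+\mathsf c_L+2^{2^L}\mathsf b_L$.

We first make this scheme ternary. While some reaction has more than three terms, replace two terms $X+X'$ on one side by a new species $X''$, and add the reaction $X+X'\rightleftharpoons X''$. The new species goes into $P$ for a step reaction and into $P_*$ for an initial reaction.

Old equivalences still hold. Conversely, expanding the new species sends equivalent combinations to equivalent combinations. Each species expands into at most $C_0$ old ones, for an absolute constant $C_0$. So some combination equivalent to $\mathsf s_L+\mathsf c_L$ contains $\mathsf f_L$, and every such combination has at least $2^{2^L}/C_0$ terms.

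Let $G$ be the board of Proposition 4.5 for this scheme, and let $y\to h_1$ be the terminal gate labeled $\mathsf f_L$. Add rows $h_2,h_4,h_6$ and columns $h_3,h_5$, and put
$$S=S(G)\cup\{y\to h_3,\ y\to h_5\}.$$
Let $u$ consist of the hexagon $h_1\to\dots\to h_6\to h_1$ and one token on each of the terminal gates labeled $\mathsf s_L$ and $\mathsf c_L$. These three pieces are vertex-disjoint. So the fiber of $u$ consists of $u$ and the table $v$ in which the hexagon is reversed.

Some $S$-walk from $u$, using only 4-cycles of $G$, produces the token $h_1\to y$. Now reverse, in order,
$$y\to h_5\to h_6\to h_1\to y,\qquad y\to h_3\to h_4\to h_5\to y,\qquad y\to h_1\to h_2\to h_3\to y.$$
The net effect is to reverse the hexagon. Undoing the first part of the walk leads to $v$. Hence $q(S;u,v)<\infty$.

Conversely, take a nonnegative walk from $u+q\mathbf 1_S$ to $v+q\mathbf 1_S$. Its margins confine it to layers 1 and 2, and to the graph formed by $G$, the hexagon, $yh_3$ and $yh_5$. The only 4-cycles of this graph not contained in $G$ are the three displayed ones. In either direction, each of them uses an arc $h_i\to y$ with $i\in\{1,3,5\}$.

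The walk must use one of these cycles. The first time it does, $h_3\to y$ and $h_5\to y$ are absent, so the token $h_1\to y$ is present. By (R1), the table then has at least $2^{2^L}/C_0$ tokens. Thus $8+2n^2q\ge2^{2^L}/C_0$, where $L=\Omega(n^{3/2})$. $\square$

### A.6 Proof of Theorem 3.2(b)

All tables in the walks of this subsection have the margins of $u$.

The next lemma follows the induction of Rackoff (1978), with the thin configurations of Künnemann et al. (2023). The general bound of the latter is doubly exponential in the number of coordinates, which here can be of order $n^2$. We replace that number by $\zeta$.

**Lemma A.1.** *There is an absolute constant $C_1$ with the following property. Let $D\ge s$ be an integer and let $\tau$ be any array with entries in $[0,D]$. If some $S$-walk from $x$ ends at a table that is at least $\tau$ outside $S$, then some such walk has length at most*
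$$F(D):=(ND)^{C_1N4^\zeta}.$$

*Proof.* For a quad-free set $X$ of counters, let $\bar X$ consist of $S$, $X$, and all counters forming a quad with three members of $X$. An *$X$-cover* is an $\bar X$-walk ending at a table that is at least $\tau$ outside $\bar X$. Along such a walk, the inert entries lie in $[0,s]$.

Let $\ell_r$ be the supremum of the length of a shortest $X$-cover. It is taken over all quad-free $X$ with $|X|\ge\zeta-r$ and all starting tables that have an $X$-cover. Put $B_r=(N+1)(\ell_r+D)$. Both sequences are nondecreasing. Since $\bar\emptyset=S$, it suffices to bound $B_\zeta$.

If $r=0$, every counter lies in $\bar X$. The tables of a shortest cover then have distinct inert parts, so $\ell_0\le(s+1)^N$.

Let $r\ge1$ and fix a shortest $X$-cover, where $|X|\ge\zeta-r$. For a table $x$ on it, scan the counters outside $\bar X$ in order of decreasing entry. *Select* a counter if it forms no quad with $X$ and the counters already selected, and *reject* it otherwise. Let $c_1,\dots,c_d$ be the selected counters in order, so $d\le r$.

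For each rejected counter $c$, choose a basic move $m_c$ that is $+1$ at $c$ and is otherwise supported in
$$S\cup X\cup\{c_i:x_{c_i}\ge x_c\}.$$
Call $x$ *thin* if $x_{c_i}<B_{r-i}$ for all $i\le d$.

*At most $B_{r-1}$ steps follow a table that is not thin.* Suppose $x_{c_i}\ge B_{r-i}$, and put $Y=X\cup\{c_1,\dots,c_i\}$. Since $\bar X\subseteq\bar Y$, the table $x$ has a $Y$-cover of length at most $\ell_{r-i}$. Before performing its moves, raise each counter $c\in\bar Y\setminus(\bar X\cup Y)$ by $\ell_{r-i}+D$, using a move supported in $S\cup Y\cup\{c\}$.

The combined walk has at most $B_{r-i}-D$ steps. So the entries at $c_1,\dots,c_i$ stay at least $D$. The raised counters stay nonnegative and end at least $D$. The combined walk is therefore an $X$-cover, which proves the claim.

*Counting thin tables.* The first counter scanned is always selected. So in a thin table, every counter outside $\bar X$ is less than $B_{r-1}$. The *profile* of a thin table $x$ records:

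1. the list $c_1,\dots,c_d$ and the moves $m_c$;
2. the inert entries;
3. $\lfloor\log_{1+1/N}x_c\rfloor$ for each counter $c\notin\bar X$, with value $-\infty$ if $x_c=0$;
4. the entries at $c_1,\dots,c_d$ of $x-\sum_{c\text{ rejected}}x_cm_c$.

Suppose $x$ and a later table $x'$ have the same profile. By items 1, 2 and 4, the table
$$x+\sum_{c\text{ rejected}}(x_c'-x_c)m_c$$
agrees with $x'$ outside $\bar X$. By item 3, $|x_c'-x_c|\le x_c/N$. So performing these moves takes at most $B_{r-1}$ steps and changes each selected entry $x_{c_i}$ by at most $x_{c_i}$. Each rejected entry moves monotonically from $x_c$ to $x'_c$.

This is an $\bar X$-walk, and the moves that follow $x'$ complete it to a cover. By minimality, $x$ and $x'$ are at most $B_{r-1}$ steps apart. Each profile therefore occurs at most $B_{r-1}+1$ times.

Item 1 has $N^{O(N)}$ possible values, and item 2 has at most $(s+1)^N$. Item 3 has at most
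$$(2+2N\ln B_{r-1})^N\le N^{O(N)}B_{r-1}$$
values, since $a^N\le N!\,e^a$ for $a\ge0$. In item 4, the entry at $c_i$ has absolute value less than $NB_{r-i}$. So item 4 has at most $(2N)^N\prod_{j<r}B_j$ values.

Adding the steps after the first table that is not thin, we obtain
$$B_0\le\Lambda,\qquad B_r\le\Lambda B_{r-1}^2\prod_{j<r}B_j,$$
where $\Lambda=(ND)^{C_1N}$ for a suitable absolute integer $C_1$. For $r\ge1$ we have $1+2\cdot4^{r-1}+(4^r-1)/3\le4^r$. Induction gives $B_r\le\Lambda^{4^r}$. $\square$

We now pass from covering to connecting by a pumping argument, as is usual for reversible systems; compare Leroux (2013).

Let $\mathcal C$ be the set of tables reachable from $u$ by $S$-walks, so $v\in\mathcal C$. Put $D=F(s)+s+1$. Let $V$ consist of $S$ and the cells at which some table of $\mathcal C$ is at least $D$. The tables of $\mathcal C$ have at most $M=D^N$ different restrictions to the complement of $V$. Put $R=(4N+3)M$.

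**Step 1) Raising the cells of $V\setminus S$.** Let $c\in V\setminus S$. By Lemma A.1, an $S$-walk of length at most $F(D)$ leads from $u$ to a table whose entry at $c$ is at least $D$. Walks are reversible, so the lemma also applies from there with $\tau=u$.

After at most $F(s)$ further steps we reach a table $u+p_c$, with $p_c\ge0$ outside $S$. The entry of $p_c$ at $c$ is at least $D-F(s)-s=1$. Since $p_c\ge0$ outside $S$, these sequences of moves can be repeated and concatenated.

We obtain an $S$-walk of length at most $2NRF(D)$ from $u$ to a table $u'$ that is at least $R$ on $V\setminus S$. The same argument leads from $v$ to such a table $v'$.

**Step 2) Joining $u'$ to $v'$.** Form a multigraph whose vertices are the restrictions of tables of $\mathcal C$ to the complement of $V$. Whenever $x,x+m\in\mathcal C$ for a basic move $m$, join their restrictions by an edge, labeled $m$ in one direction and $-m$ in the other. This graph is connected. Take a spanning tree rooted at the restriction of $u'$. The labels of any walk from the root define a $V$-walk from $u'$.

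Each edge outside the tree gives a closed walk at the root with fewer than $2M$ edges. Let $\delta$ be the sum of the labels on the tree path from the root to the restriction of $v'$, so $\|\delta\|_\infty\le M$. Projecting an $S$-walk from $u'$ to $v'$ shows that $v'-u'-\delta$ is a sum of label sums of these closed walks and their reversals.

Perform the closed walks in the order given by the Steinitz lemma, and then follow the tree path. This is a $V$-walk from $u'$ to $v'$ that stays within
$$4NM+2M+M=R$$
of the segment $[u',v']$. Every point of this segment is at least $R$ on $V\setminus S$, so the walk is an $S$-walk.

The three pieces form an $S$-walk from $u$ to $v$ of depth at most $2NRF(D)+R$. Substituting the definitions of $D$, $M$ and $R$, and using (1), gives
$$q(S;u,v)\le(s+1)^{2^{O(\zeta+\log N)}}\le(s+1)^{2^{O(K^2n^{3/2})}}.\qquad\square$$
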